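# Sample Size Thresholds for One-Step R-Estimation under Stable Errors with Small Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with a fixed stable error density, one rank-based step from the least absolute deviations (LAD) estimator reaches the parametric efficiency bound. We determine how far this result extends when the tail index $\alpha$ tends to zero and $\alpha\log n\to\lambda\in(0,\infty)$. The $K$ regressors are bounded, $K$ and the skewness $b\in(-1,1)$ are fixed, and $(\alpha,b)$ is known. Three sharp thresholds appear; the critical values themselves are not treated. No estimator attains the bound below $\lambda_1=2-\log\frac32$, and maximum likelihood attains it above. Between $\lambda_1$ and $\lambda_2=2+2\log\frac32$, every linear rank statistic whose deterministic scores satisfy Noether's condition is asymptotically independent of the central sequence. Above $\lambda_2$, a bounded number of rank-based steps from a suitable regression quantile is efficient. For $K\ge2$, symmetric errors, and symmetric designs with anisotropic fourth moments, the single step from LAD has threshold $\lambda_3=5\log\frac52-\frac32\log\frac32$. For $K\geq2$ and skewed errors, it fails at every $\lambda$, whatever the scores and the step length.

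## 1. Introduction.

Under stable errors with a small tail index, efficient methods promise large gains over LAD estimation. Hallin, Swan, Verdebout and Veredas (2013), hereafter HSVV, obtain these gains with a single line search. It starts at the LAD estimator and follows a linear rank statistic of the residuals. For $\alpha=b=0.5$ they report an asymptotic relative efficiency of 21.2. Yet in their simulations under that density, with $n=100$, the mean square error improves by a factor of 1.9 with two regressors, and 1.1 with four.

Such a gap has three possible causes. The efficiency bound may be out of reach of all estimators, the rank statistic may lose information, or one step may not be enough. We show that, as $\alpha\to0$, all three obstacles occur, and that each disappears at a different sample size.

### 1.1. Efficiency bounds and sample size.

Four lines of earlier work bear on the question.

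(a) *Stable likelihoods.* DuMouchel (1973), Fenech (1976) and Matsui (2019) obtain efficient estimators when $\alpha$ is fixed. Matsui and Takemura (2006) tabulate the Fisher information of symmetric laws down to $\alpha=0.2$. The weak limit as $\alpha\to0$ is known (Cressie 1975), but it does not describe the exponentially rare observations that carry the information.

(b) *Finite-sample location theory.* Gupta, Lee, Price and Valiant (2022) stress that the Fisher information can be too optimistic at a given $n$, and replace it with a smoothed version. That optimal rates are governed by the Hellinger distance goes back to Le Cam (1973) and Birgé (1983). Compton and Valiant (2025) show that the resulting rate is nearly attainable for every known unimodal density. The rate statement in Proposition 2.1 applies this principle; its new content is the evaluation of the rate. These works do not address ranks.

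(c) *Rank statistics.* At a fixed regular density, ranks cost nothing to first order (see Hallin et al. 2011 for stable densities). Bickel and van Zwet (1978) study the higher-order cost. Tu, Wu, Zhang and Zhou (2026) give Bahadur representations with explicit remainders for non-monotone scores, with the density and the score function held fixed.

(d) *One-step methods.* The line search is due to Hallin, Oja and Paindaveine (2006). It is well known that further steps compensate for a poor starting point (Robinson 1988).

We know of no earlier result that locates the sample size at which rank or one-step efficiency sets in under stable errors.

### 1.2. Three thresholds.

We let $n$ be of the order of $e^{\lambda/\alpha}$. Under the assumptions of Section 2, the thresholds are
$$\lambda_1=2-\log\tfrac32\approx1.595,\qquad \lambda_2=2+2\log\tfrac32\approx2.811,\qquad \lambda_3=5\log\tfrac52-\tfrac32\log\tfrac32\approx3.973 .$$

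Here is an informal explanation. Rescale the errors so that the peak of their density has height of order one. Up to subexponential factors, the Fisher information is then $\mathcal I=(27/8)^{1/\alpha}$. It is carried by a window around the peak whose width and probability are $(2/(3e))^{1/\alpha}$.

- The efficiency bound is meaningful once the error $(n\mathcal I)^{-1/2}$ is smaller than the window. This gives $\lambda_1$.
- The normalized rank of the peak fluctuates by $n^{-1/2}$. Scores chosen in advance find the window only if it is wider than this. This gives $\lambda_2$.
- For symmetric errors, the LAD estimator is at distance $n^{-1/2}$ from the truth. A cubic term tilts the search direction there, and no step length corrects a wrong direction. This gives $\lambda_3$.

## 2. Efficient estimation of regression coefficients.

### 2.1. Asymptotics for a vanishing tail index.

We observe
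$$X_i=a+\mathbf c_i'\beta+\epsilon_i,\qquad i=1,\dots,n,\quad \beta\in\mathbb R^K,$$
where the $\epsilon_i$ are i.i.d. with characteristic function $\exp\{-|\gamma\xi|^\alpha(1-\mathrm ib\tan(\pi\alpha/2)\operatorname{sgn}\xi)\}$. The regressors and $\alpha$ depend on $n$.

**Assumption (A1).** $K$ is fixed, $\sum_i\mathbf c_i=0$, $n^{-1}\sum_i\mathbf c_i\mathbf c_i'=\mathbf I_K$, and $\|\mathbf c_i\|$ is bounded uniformly in $i$ and $n$.

**Assumption (S).** $b\in(-1,1)$ and $\gamma>0$ are fixed, and $\alpha\log n\to\lambda\in(0,\infty)$.

Let $f$ and $F$ be the density and distribution function of the errors. Put $\varphi=-f'/f$, $\mathcal I=\int\varphi^2f$, and
$$\Delta=(n\mathcal I)^{-1/2}\sum_i\varphi(\epsilon_i)\mathbf c_i .$$
An estimator is *efficient* if $\sqrt{n\mathcal I}(\hat\beta-\beta)=\Delta+o_P(1)$ and this vector is asymptotically $\mathcal N(0,\mathbf I_K)$.

All procedures below may use $\alpha$ and $b$. The maximum likelihood estimator $\hat\beta_{\rm ML}$ is obtained by maximizing over $(a,\beta,\gamma)$ in a fixed compact subset of $\mathbb R^{K+1}\times(0,\infty)$ that has the true value in its interior. Define an increasing bijection of $(0,\infty)$ by
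$$\ell(s)=\begin{cases}s,& s\le1,\\ 2s-1-\log s,&1\le s\le 3/2,\\ 2+2\log s-3\log\frac32,& s\ge3/2.\end{cases}$$
Note that $\ell(3/2)=\lambda_1$. All proofs are in the Appendix.

**Proposition 2.1.** *Let (A1) and (S) hold, and let $\ell(s)=\lambda$.*

*(i) For every $t>s$, every open ball $\mathcal B$ and every estimator, even one that uses $a$ and $\gamma$,*
$$\sup_{\beta\in\mathcal B}P_\beta\big(\|\hat\beta-\beta\|>(\alpha/t)^{1/\alpha}\big)\to1 .$$
*If $\lambda<\lambda_1$, the same holds with $n^c(n\mathcal I)^{-1/2}$ in place of $(\alpha/t)^{1/\alpha}$, for some $c>0$.*

*(ii) For every $0<t<s$, $P\big(\|\hat\beta_{\rm ML}-\beta\|>(\alpha/t)^{1/\alpha}\big)\to0$.*

*(iii) If $\lambda>\lambda_1$, the model is locally asymptotically normal in $\beta$, with rate $\sqrt{n\mathcal I}$ and central sequence $\Delta$, and $\hat\beta_{\rm ML}$ is efficient.*

For $\lambda\le1$, the optimal rate is thus $\{(1+o(1))\log n\}^{-1/\alpha}$.

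### 2.2. R-estimators.

Let $R_i(\mathbf t)$ be the rank of $X_i-\mathbf c_i'\mathbf t$, with ties broken by index. With the stable score function $J=\varphi\circ F^{-1}$, put
$$\tilde\Delta(\mathbf t)=(n\mathcal I)^{-1/2}\sum_iJ\Big(\frac{R_i(\mathbf t)}{n+1}\Big)\mathbf c_i .$$
This statistic involves neither $a$ nor $\gamma$. At a fixed density, the theory of HSVV rests on the equivalence $\tilde\Delta(\beta)=\Delta+o_P(1)$, and their estimator satisfies $\tilde\Delta(\hat\beta)=o_P(1)$. The next result shows that this route is closed between $\lambda_1$ and $\lambda_2$, and that other scores do not reopen it.

**Proposition 2.2.** *Let (A1) and (S) hold, with $\lambda_1<\lambda<\lambda_2$.*

*(i) Let $\psi_1,\dots,\psi_n$ be deterministic scores, depending on $n$, with $\sum\psi_j=0$, $\sum\psi_j^2=1$ and $\max|\psi_j|\to0$. Then $\big(\sum_i\psi_{R_i(\beta)}\mathbf c_i,\ \Delta\big)$ is asymptotically $\mathcal N(0,\mathbf I_{2K})$.*

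*(ii) $\tilde\Delta(\beta)$ is asymptotically $\mathcal N(0,\mathbf I_K)$ and, for some $c>0$,*
$$\sup\big\{\|\tilde\Delta(\mathbf t)-\tilde\Delta(\beta)\|:\ \sqrt{n\mathcal I}\,\|\mathbf t-\beta\|\le n^c\big\}=o_P(1).$$
*Hence every estimator with $\tilde\Delta(\hat\beta)=o_P(1)$ satisfies $P(\sqrt{n\mathcal I}\|\hat\beta-\beta\|>n^c)\to1$.*

By (i), no efficient estimator is asymptotically equivalent to a linear function of such a rank statistic. By Le Cam's third lemma, the associated chi-square rank tests have asymptotic power equal to their level against alternatives at distance $O((n\mathcal I)^{-1/2})$. The proposition says nothing about nonlinear functions of the ranks or about data-driven scores.

The threshold $\lambda_2$ is sharp. Define the *step* from $\mathbf t$ by
$$\mathcal S(\mathbf t)=\mathbf t+\hat l\,\mathbf p,\qquad \mathbf p=\frac{\tilde\Delta(\mathbf t)}{\|\tilde\Delta(\mathbf t)\|},\qquad \hat l=\inf\{l>0:\ \mathbf p'\tilde\Delta(\mathbf t+l\mathbf p)<0\}.$$
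Put $\mathcal S(\mathbf t)=\mathbf t$ if $\tilde\Delta(\mathbf t)=0$ or if the set is empty. This is the line search of HSVV, without the discretizations used in their proofs.

Let $\hat\beta_0$ be the slope of the regression quantile, fitted with an intercept, of order
$$u_0=F(0)=\tfrac12-(\pi\alpha)^{-1}\arctan\{b\tan(\pi\alpha/2)\}.$$
For $b=0$ this is the LAD estimator.

**Proposition 2.3.** *Let (A1) and (S) hold, with $\lambda>\lambda_2$. There is an integer $k$, depending only on $\lambda$, such that the $k$-th iterate $\hat\beta=\mathcal S^k(\hat\beta_0)$ is efficient and satisfies $\tilde\Delta(\hat\beta)=o_P(1)$. If $K=1$, one may take $k=1$.*

### 2.3. One-step R-estimators.

The estimator of HSVV is $\mathcal S(\hat\beta_{\rm LAD})$. We take the LAD fit to be a vertex solution of its linear program, selected by a regression-equivariant rule.

**Assumption (A2).** The empirical distribution of the $\mathbf c_i$ is invariant under $\mathbf c\mapsto-\mathbf c$. It converges to the law of a vector $\mathbf c$ for which $\mathrm E(\mathbf c'\theta)^4$ is not constant on the unit sphere.

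This requires $K\ge2$. It holds for replicated two-level full factorial designs, and for symmetric designs that fill a cube uniformly.

**Proposition 2.4.** *Let (A1), (A2) and (S) hold, with $b=0$.*

*(i) If $\lambda>\lambda_3$, then $\mathcal S(\hat\beta_{\rm LAD})$ is efficient.*

*(ii) If $\lambda<\lambda_3$ and $\lambda\notin\{\lambda_1,\lambda_2\}$, there is $c>0$ such that*
$$\liminf_{n\to\infty}P\big(\sqrt{n\mathcal I}\,\|\mathcal S(\hat\beta_{\rm LAD})-\beta\|>n^c\big)>0 .$$

For skewed errors the median lies far from the peak, and the failure is more severe.

**Proposition 2.5.** *Let (A1) and (S) hold, with $K\ge2$, $b\ne0$ and any $\lambda\in(0,\infty)$. Let $\hat\beta=\hat\beta_{\rm LAD}+\hat l\,\mathbf w$, where $\mathbf w\in\mathbb R^K$ is any function of the ranks $R_1(\hat\beta_{\rm LAD}),\dots,R_n(\hat\beta_{\rm LAD})$ and $\hat l$ is any real random variable. Then, for every $C>0$,*
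$$P\big(\sqrt{n\mathcal I}\,\|\hat\beta-\beta\|>n^C\big)\to1 .$$

This covers every score function, and even a step length chosen with knowledge of $\beta$.

## 3. Finite-sample implications.

The table gives the sample sizes $e^{\lambda_j/\alpha}$. The propositions do not determine subexponential factors, so these numbers indicate growth only.

| Procedure | Threshold | $\alpha=0.5$ | $\alpha=0.25$ | $\alpha=0.1$ |
|---|---|---|---|---|
| Best estimator | $4.93^{1/\alpha}$ | 24 | 590 | $8\cdot10^{6}$ |
| Root of the rank equations | $16.6^{1/\alpha}$ | 280 | $8\cdot10^4$ | $2\cdot10^{12}$ |
| One step from LAD, $b=0$, under (A2) | $53.2^{1/\alpha}$ | 2800 | $8\cdot10^6$ | $2\cdot10^{17}$ |

The simulation quoted in the Introduction has $\alpha\log n\approx2.3$, which lies between $\lambda_1$ and $\lambda_2$. It also has skewed errors and $K\ge2$. Its outcome agrees qualitatively with Propositions 2.2 and 2.5, although a limit as $\alpha\to0$ proves nothing about $\alpha=0.5$.

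## 4. Conclusion.

The efficiency of one-step R-estimation is not uniform over the stable family. Part of the loss is shared by all estimators, part is due to linear rank statistics, and part to the single step from LAD. The last part can be removed by starting from the regression quantile of order $F(0)$ and repeating the step a bounded number of times. The critical values of $\lambda$, the totally skewed laws, and the effect of estimating $\alpha$ and $b$ are left open.

## 5. Appendix.

Assumptions (A1) and (S) are in force, and $n$ is large. Put
$$m=1/\alpha,\qquad M_s=s^{sm},\qquad d_s=(es)^{-m},\qquad d_*=d_{3/2},\qquad r=3^{-m}.$$
The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to such constants. We write:

- $A\preceq B$ if $A\le e^{o(m)}B$;
- $A\doteq B$ if $A\preceq B\preceq A$;
- $A\ll B$ if $A\le e^{-cm}B$.

For fixed exponents such as $s$, these factors are deterministic and uniform in all other variables. Thus $n\doteq e^{\lambda m}$. Since $s\log s$ has derivative $\log(3e/2)$ at $3/2$,
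$$M_sd^{s-3/2}\ll M_{3/2}\quad\begin{cases}\text{for some }s\in(\frac32,2),&\text{if }d\ll d_*,\\ \text{for some }s\in(1,\frac32),&\text{if }d\gg d_*.\end{cases}\tag{1}$$

### 5.1. The stable density.

We use a classical factorization (Zolotarev 1986, Chapter 3). Let $\omega=\pi(\frac12-u_0)$, which tends to $\pi b/2$. Let $Y$ be Cauchy with location $\sin\omega$ and scale $\cos\omega$, with density $g$ and distribution function $G$. Let $T>0$ be independent of $Y$, with $\mathrm Ee^{-zT}=e^{-z^\alpha}$, so that $\mathrm ET^{-s}=\Gamma(1+sm)/\Gamma(1+s)$ for $s>0$. Conditioning on $T$ shows that $\gamma(\cos\alpha\omega)^{-m}YT$ has the characteristic function of the errors.

From now on, lengths are measured in the unit $\gamma(\cos\alpha\omega)^{-m}/\Gamma(1+m)$. This leaves $\Delta$, $\tilde\Delta$ and $\sqrt{n\mathcal I}(\hat\beta-\beta)$ unchanged, and turns $(\alpha/t)^{1/\alpha}$ into a length $\doteq d_t$. With $V=1/(\Gamma(1+m)T)$, Stirling's formula gives
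$$F(x)=\mathrm E\,G(xV),\qquad \mathrm EV=1,\qquad \mathrm EV^s\doteq M_s\quad(s>0).\tag{2}$$
Put $\kappa=\Gamma(1+m)^\alpha\sim m/e$. Then $\mathrm Ee^{-\xi/V}=e^{-\kappa\xi^\alpha}$. The squared modulus of the characteristic function of $f$ is $w(\xi)=e^{-2\kappa|\xi|^\alpha}$, and
$$w(1/d_s)\doteq e^{-2sm},\qquad\int_0^\infty\xi^{2s-1}w(\xi)\,d\xi=m\Gamma(2sm)(2\kappa)^{-2sm}\doteq M_s^2.\tag{3}$$
Below, $x$, $u$ and $v$ are linked by $u=F(x)$ and $v=u-u_0$.

**Lemma 5.1.**

*(a) $f(0)\asymp1$, $f\le C$, and $c|x|f(x)\le|v|\le C|x|f(x)^{1/2}$. For $j=0,1,2$ and $0<s\le j+1$,*
$$|x^jf^{(j)}(x)|\le Cf(x),\qquad|f^{(j)}(x)|\preceq M_s|x|^{s-1-j}.$$

*(b) $|f(x+z)-f(x)|\preceq M_s|z|^{s-1}$ for $1\le s\le2$. For each $\varrho>e$, $f(x)/f(0)\to1$ uniformly on $|x|\le\varrho^{-m}$. Also, $f(x+z)\le Cf(x)$ for all $x$ and all $|z|\le r$.*

*(c) $J(0+)=J(1-)=0$. For $1<s\le2$, $|\varphi(x)|\preceq M_s|x|^{s-2}$ and $|J(u)|\preceq M_s|v|^{s-2}$. For $1<s\le3$, $|J'(u)|\preceq M_s|v|^{s-3}$.*

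*(d) $\mathcal I\doteq M_{3/2}^2=(27/8)^m$, $\ \sup|J|+\int|J'|\preceq4^m$, and $\int|v|^{1/2}|J'|\preceq\sqrt{\mathcal I}$.*

*Proof.* (a) We have $f^{(j)}(x)=\mathrm E[V^{j+1}g^{(j)}(xV)]$, where $g(y)\asymp(1+|y|)^{-2}$ and $|g^{(j)}(y)|\le C(1+|y|)^{-j-2}$. With (2), this gives the bounds on $f$ and its derivatives. Moreover $|v|\asymp\mathrm E[|x|V/(1+|x|V)]$. This is at least $c|x|f(x)$, and at most $C|x|f(x)^{1/2}$ by the Cauchy–Schwarz inequality and $\mathrm EV=1$.

(b) The first claim follows from $|g(y+z)-g(y)|\le C|z|^{s-1}$. It implies the second, because $s^{s/(s-1)}\to e$ as $s\downarrow1$. The third follows from the second if $|x|\le2r$, and from $|\varphi(x)|\le C/|x|$ otherwise.

(c) By (a), $|\varphi(x)|\le C/|x|$ and $|J'(u)|=|\varphi'(x)|/f(x)\le C/v^2$. Take $\varrho=s^{s/(s-1)}>e$. If $|x|>\varrho^{-m}$, then $|v|\ge c\varrho^{-m}$, so $M_s|x|^{s-1}$ and $M_s|v|^{s-1}$ are bounded below, and these two bounds suffice. If $|x|\le\varrho^{-m}$, then $f(x)\asymp1$ and $|v|\asymp|x|$. Now use (a), the identity $\varphi'=\varphi^2-f''/f$, and $M_{(s+1)/2}^2\le M_s$. The bound on $J$ follows from that on $\varphi$, since $|v|\le C|x|$.

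(d) The upper bounds follow from (c), with $s=2$, $s\downarrow2$ or $s\downarrow3/2$. Finally, $\mathcal I\ge c\int f'^2\doteq M_{3/2}^2$ by Parseval's identity and (3). $\square$

By (d), and because $3e/2>4$,
$$\lambda>\lambda_1\ \Longrightarrow\ (n\mathcal I)^{-1/2}\ll d_*\ \text{ and }\ 4^m\ll\sqrt{n\mathcal I}.\tag{4}$$
Also, $n^{-1/2}\ll d_*$ if $\lambda>\lambda_2$, and $n^{-1/2}\gg d_*$ if $\lambda<\lambda_2$.

### 5.2. Linearization.

**Lemma 5.2.** *The following holds on events $\Omega_n$ of probability tending to one, simultaneously for all $x,\tilde x\in[-\infty,\infty)$ and $\theta,\tilde\theta\in\mathbb R^K$. Put $U_i=F(\epsilon_i)$, $p_i=F(x+\mathbf c_i'\theta)$ and $\tilde p_i=F(\tilde x+\mathbf c_i'\tilde\theta)$. Then*
$$\Big\|\sum_i\binom{1}{\mathbf c_i}\big(1\{U_i\le p_i\}-p_i-1\{U_i\le\tilde p_i\}+\tilde p_i\big)\Big\|\preceq1+\Big(\sum_i|p_i-\tilde p_i|\Big)^{1/2},$$
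*and no value is taken by more than $K+1$ of the residuals $\epsilon_i-\mathbf c_i'\theta$.*

*Proof.* The vector $(\lfloor np_i\rfloor)_i$ is determined by the signs of at most $n^2$ affine functions of $(x,\theta)$, so it takes $O(n^{2K+2})$ values. Bernstein's inequality and a union bound give the estimate, with a factor $C\log n$, when $p_i$ and $\tilde p_i$ are rounded down to multiples of $1/n$. The rounding errors are controlled by polynomially many sums of independent indicators, each sum having mean at most one. These sums are all $O(\log n)$ with probability tending to one. The last claim holds almost surely, since $K+2$ of the errors lie in a given proper subspace with probability zero. $\square$

We work on $\Omega_n$. As in Koul (2002), we write statistics as integrals of a weighted empirical process. For nondecreasing $y:(0,1)\to\mathbb R$, put
$$S(y,\theta)=-\int_0^1\sum_i\mathbf c_i1\{\epsilon_i-\mathbf c_i'\theta\le y(u)\}J'(u)\,du,\qquad A_\theta(x)=\frac1n\sum_i\mathbf c_iF(x+\mathbf c_i'\theta).$$
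Then $S(F^{-1},\theta)=\sum_i\mathbf c_i\varphi(\epsilon_i-\mathbf c_i'\theta)$. Call $y$ *regular* if $|F(y(u))-F(y(u_0))|\preceq|v|+1/n$. By Lemma 5.1(b), $y+z$ is then regular for every $|z|\le r$.

**Lemma 5.3.** *Let $\lambda>\lambda_1$, $d\ll d_*$ and $0\le\eta\ll1$. Uniformly over $\|\theta\|\preceq d$ and over regular $y,\tilde y$ with $|F(y(u))-F(\tilde y(u))|\preceq d+\eta|v|$,*
$$\Big\|S(y,\theta)-S(\tilde y,0)+n\int A_\theta(y)J'\Big\|\ll\sqrt{n\mathcal I}.\tag{5}$$
*If $\tilde y=F^{-1}$, then also*
$$\Big\|\int A_\theta(y)J'-\mathcal I\theta\Big\|\ll\mathcal I\|\theta\|.\tag{6}$$

*Proof.* Suppose that a function $\Phi$ satisfies
$$\|\Phi(u)-\Phi(u_0)\|\preceq\{\min(|v|,d)+\eta|v|+1/n\}^{1/2}.\tag{7}$$
Since $\int J'=0$, Lemma 5.1(c,d) gives, for $3/2<s<2$,
$$\Big\|\int\Phi J'\Big\|\preceq M_sd^{s-3/2}+\sqrt{\eta\mathcal I}+4^mn^{-1/2}.$$
By (1) and (4), it follows that $\|\int\Phi J'\|\ll\sqrt{\mathcal I}$.

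For (5), let $\sqrt n\,\Phi(u)$ be the $\mathbf c_i$-weighted sum in Lemma 5.2, with $x=y(u)$, $\tilde x=\tilde y(u)$ and $\tilde\theta=0$. That lemma gives $\|\Phi(u)\|^2\preceq d+\eta|v|+1/n$. Applied to the increments between $u_0$ and $u$, it gives $\|\Phi(u)-\Phi(u_0)\|^2\preceq|v|+1/n$ by regularity. Hence (7) holds.

For (6), let $h=f\circ F^{-1}$. Since $h'=-J$, we have $\int hJ'=\mathcal I$ and $|h(u)-h(\tilde u)|^2\le\mathcal I|u-\tilde u|$. With $T_z(u)=F(y(u)+z)$,
$$A_\theta(y(u))=\frac1n\sum_i\mathbf c_i\mathbf c_i'\theta\int_0^1h\big(T_{t\mathbf c_i'\theta}(u)\big)\,dt.\tag{8}$$
For $|z|\preceq d$, the function $\Phi=(h\circ T_z-h)/\sqrt{\mathcal I}$ obeys the same two bounds as before, and hence (7). $\square$

Let $y_\theta(u)$ be the order statistic of index $\max(1,\lfloor(n+1)u\rfloor)$ among the $\epsilon_i-\mathbf c_i'\theta$. The number of these residuals not exceeding $y_\theta(u)$ is $nu+O(1)$. For $\|\theta\|\ll r$, it follows that
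$$\big\|\sqrt{n\mathcal I}\,\tilde\Delta(\beta+\theta)-S(y_\theta,\theta)\big\|\preceq4^m,\qquad|F(y_\theta(u))-u|\preceq n^{-1/2}+\|\theta\|,\qquad y_\theta\text{ is regular}.\tag{9}$$
The first claim uses $J(t)=-\int_t^1J'$ and Lemma 5.1(d). The second uses Lemma 5.2 with $\tilde x=-\infty$. For the third, let $Q=\sum_i|F(y_\theta(u)+\mathbf c_i'\theta)-F(y_\theta(u_0)+\mathbf c_i'\theta)|$. Lemma 5.2 gives $Q\preceq n|v|+1+\sqrt Q$, so $Q\preceq n|v|+1$, and Lemma 5.1(b) removes the shifts.

**Lemma 5.4.** *Let $q=q_n$ satisfy $F(q)\to p\in(0,1)$. Suppose that $f(q+x/(\sqrt nf(q)))/f(q)\to1$ locally uniformly in $x$. Then the regression quantile of order $F(q)$ satisfies*
$$\sqrt nf(q)(\hat a-a-q,\ \hat\beta-\beta)\to\mathcal N(0,p(1-p)\mathbf I_{K+1})\quad\text{in law}.$$

*Proof.* This is the argument of Knight (1998); see also Koenker (2005, Theorem 4.1). Put $e_i=f(q)(\epsilon_i-q)$ and $z_i=n^{-1/2}(1,\mathbf c_i')\mathbf z$. The rescaled estimator minimizes the convex function
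$$\mathbf z\mapsto-\sum_iz_i\big(F(q)-1\{e_i\le0\}\big)+\sum_i\int_0^{z_i}\big(1\{e_i\le t\}-1\{e_i\le0\}\big)dt.$$
The first sum is linear in $\mathbf z$ and asymptotically normal. The second has mean tending to $\|\mathbf z\|^2/2$. Its terms are nonnegative and $O(n^{-1/2})$, so its variance tends to zero. Convexity gives convergence of the minimizers. $\square$

### 5.3. Proofs of the propositions.

**Proof of Proposition 2.1.** Let $H^2(z)=\int(f^{1/2}(x+z)-f^{1/2}(x))^2dx$. We claim that, for every $t>0$,
$$\sup_{|z|\le Cd_t}H^2(z)\preceq e^{-m\ell(t)}\preceq\inf_{|z|\ge d_t}H^2(z).\tag{10}$$

The upper bound has three cases.

- If $t\le1$, then $H^2(z)\le\|f(\cdot+z)-f\|_1\le C\,\mathrm E\min(1,V|z|)\preceq M_t|z|^t$.
- If $1<t<3/2$, then $|(f^{1/2})'(x)|\preceq M_t|x|^{t-2}$. Hence $H^2(z)\preceq M_t^2\int\big(\int_x^{x+z}|y|^{t-2}dy\big)^2dx=CM_t^2|z|^{2t-1}$.
- If $t\ge3/2$, use $H^2(z)\le\mathcal Iz^2/4$.

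For the lower bound with $t\ge1$, put $p=\min(t,3/2)$. As $f\le C$, Parseval's identity gives
$$H^2(z)\ge c\int_0^{1/d_p}\sin^2(z\xi/2)w(\xi)\,d\xi\ge c\,w(1/d_p)\,d_t^2/d_p^3\doteq e^{-m\ell(t)}.$$
For $t<1$, take $p\in(t,1)$ and $\xi=m^2/d_p$. Then
$$P(|\epsilon_1|\le d_p)\ge cP(1/V\le d_p)\ge c\big(\mathrm Ee^{-\xi/V}-e^{-m^2}\big)\doteq e^{-pm}.$$
On the other hand, Lemma 5.1(a) gives
$$P(|\epsilon_1+z|\le d_p)\preceq d_pM_td_t^{t-1}=e^{-tm}(t/p)^m\ll e^{-pm}.$$
Thus $e^{-pm}\preceq H^2(z)$, and letting $p\downarrow t$ proves (10).

(i) Take $p\in(s,t)$, and $L$ equally spaced points on a segment of length $d_p$ in $\mathcal B$. By (10), the total variation distances between the corresponding laws of the sample tend to zero. The balls of radius $\doteq d_t$ around these points are disjoint. At one of the points, therefore, the estimator falls in the correct ball with probability at most $1/L+o(1)$. Since $L$ is arbitrary, the first claim follows.

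The function $\ell(s)-2\log s$ is strictly decreasing on $(0,3/2]$. Hence $\lambda<\lambda_1$ implies $(n\mathcal I)^{-1/2}\ll d_s$, and the second claim follows by taking $t$ close to $s$.

(ii) Parametrize by the intercept error $\zeta$, the slope error $\theta$ and the scale ratio $\sigma$. Since $|\varphi|\preceq4^m$ and $|x\varphi(x)|\le C$, the log-likelihood is $e^{O(m)}$-Lipschitz. Cover the parameter set by a grid of mesh $e^{-m^2}$, with $e^{O(m^2)}$ points. The grid point nearest to the maximizer has likelihood ratio at least $1/e$.

For a given grid point, let $H_i$ be the Hellinger distance between the fitted and true laws of $X_i$. By Markov's inequality for the square root of the likelihood ratio, that ratio reaches $1/e$ with probability at most $\exp(\frac12-\frac12\sum H_i^2)$. With probability tending to one, the nearest grid point thus has $\sum H_i^2\le Cm^2$.

Comparing moduli of characteristic functions at $\kappa\xi^\alpha=1$ gives $|e^{-\sigma^\alpha}-e^{-1}|\le2H_i$, so $|\log\sigma|\preceq n^{-1/2}$. Rescaling by $\sigma$ moves $f$ by at most $C|\log\sigma|$ in Hellinger distance. Therefore $\sum_iH^2(\zeta+\mathbf c_i'\theta)\preceq1$. By (A1), a fixed proportion of the $|\zeta+\mathbf c_i'\theta|$ are at least $\|(\zeta,\theta)\|/2$. Now (10) gives $\|(\zeta,\theta)\|\preceq d_s$. The mesh is negligible, so the maximizer satisfies the same bounds.

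(iii) Here $d_s\doteq(n\mathcal I)^{-1/2}\ll d_*$. By (4), the summands of $\Delta$ are uniformly small, so $\Delta$ is asymptotically standard normal. Put $\tau=\sqrt{n\mathcal I}\,\theta$. Lemma 5.3 with $y=\tilde y=F^{-1}$ shows that the gradient of the log-likelihood in $\tau$ is $\Delta-\tau+o(1)$, uniformly on compact sets. This gives local asymptotic normality.

The likelihood equation for the slope is $S(y,\theta)=0$ with $y=\zeta+\sigma F^{-1}$. From $|x|f(x)\le C|v|$ and Gronwall's lemma, $|F(\sigma x)-F(x)|\le C|v\log\sigma|$. So $y$ is regular, and Lemma 5.3 applies with $\tilde y=F^{-1}$, $d=d_s$ and $\eta=n^{-1/2}$. It gives $\|\Delta-\tau\|=o(1+\|\tau\|)$, which is efficiency. $\square$

**Proof of Proposition 2.2.** Fix a sequence $\bar d$ with $d_*\ll\bar d\ll n^{-1/2}$. Since $\lambda_1>\log(3e/2)$, we have $n\bar d\to\infty$.

(i) Put $\varphi_j=\varphi(\epsilon_{(j)})/\sqrt{n\mathcal I}$, where the $\epsilon_{(j)}$ are the order statistics. Then $\sum\varphi_j=O_P(1)$. By (4), $\max|\varphi_j|\to0$ and $\sum\varphi_j^2\to1$ in probability. We show that
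$$\sum_j\psi_j\varphi_j=o_P(1).\tag{11}$$
By Lemma 5.1(c) and (1), $\int_{|v|>\bar d}J^2\preceq M_s^2\bar d^{\,2s-3}\ll\mathcal I$ for some $s<3/2$. By the Cauchy–Schwarz inequality, the indices with $|F(\epsilon_{(j)})-u_0|>\bar d$ thus contribute $o_P(1)$.

With probability tending to one, all other indices lie within $4n\bar d$ of $N=\#\{i:\epsilon_i\le0\}$. This binomial variable has point probabilities at most $Cn^{-1/2}$. Hence
$$\mathrm E\sum_{|j-N|\le4n\bar d}\psi_j^2\le C\sqrt n\,\bar d\to0,$$
and the Cauchy–Schwarz inequality gives (11).

We now use the theorem of Hoeffding (1951). Let the array $(q_{ij})$ have zero row and column sums, with $\max|q_{ij}|\to0$ and $n^{-1}\sum q_{ij}^2\to\sigma^2>0$. Then $\sum_iq_{iR_i}$ is asymptotically $\mathcal N(0,\sigma^2)$ for a uniformly random permutation $R$. Apply this, conditionally on the order statistics, to
$$q_{ij}=\mathbf p_1'\mathbf c_i\,\psi_j+\mathbf p_2'\mathbf c_i\,(\varphi_j-\bar\varphi),$$
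where $\bar\varphi$ is the mean of the $\varphi_j$. By (11), $\sigma^2=\|\mathbf p_1\|^2+\|\mathbf p_2\|^2$, which proves (i).

(ii) Comparing sums with integrals gives $|\sum_jJ(\frac j{n+1})|\preceq4^m$ and $|\sum_jJ^2(\frac j{n+1})-(n+1)\mathcal I|\preceq16^m$. By (4) and (i), $\tilde\Delta(\beta)$ is asymptotically standard normal.

Let $\|\theta\|\le d=n^c(n\mathcal I)^{-1/2}$, with $c$ so small that $d\ll d_*$. As $|y_\theta-y_0|\le Cd$, (5) and (9) give
$$\tilde\Delta(\beta+\theta)-\tilde\Delta(\beta)=-\sqrt{n/\mathcal I}\int A_\theta(y_\theta)J'+o(1).\tag{12}$$
We use (8) with $y=y_\theta$ and $|z|\le Cd$. The point $T_z(u_0)$ is within $Cd$ of the uniform sample quantile $F(y_0(u_0))$, whose fluctuations are asymptotically normal on the scale $n^{-1/2}$. With probability tending to one, therefore, $|T_z(u_0)-u_0|\ge\bar d$ for all such $\theta$ and $z$.

If $|u_1-u_0|\ge\bar d$ and $1<s<3/2$, then for every $u_2$,
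$$|h(u_2)-h(u_1)|\preceq M_s\Big|\int_{u_1}^{u_2}|v|^{s-2}du\Big|\le CM_s\bar d^{\,s-3/2}|u_2-u_1|^{1/2}.$$
Indeed, the integral is at most $C\bar d^{\,s-2}|u_2-u_1|$ when $|u_2-u_1|\le\bar d/2$, and it is always at most $C|u_2-u_1|^{s-1}$. By (1), we can choose $s$ and $c_1>0$, independently of $c$, so that $M_s\bar d^{\,s-3/2}\le e^{-c_1m}\sqrt{\mathcal I}$. Regularity of $y_\theta$, Lemma 5.1(d) and (4) then give
$$\Big|\int(h\circ T_z)J'\Big|\preceq e^{-c_1m}\sqrt{\mathcal I}\int(|v|+1/n)^{1/2}|J'|\preceq e^{-c_1m}\mathcal I.$$
The integral term in (12) is thus $\preceq n^ce^{-c_1m}$, which tends to zero for small $c$. The last assertion follows because the limit law of $\tilde\Delta(\beta)$ has no atom at zero. $\square$

**Proof of Proposition 2.3.** Use the coordinate $\mathbf z=\sqrt{n\mathcal I}(\mathbf t-\beta)-\Delta$, and work on the event $\|\Delta\|\le m$. Lemma 5.3 with $d=n^{-1/2}$, together with (9), gives
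$$\tilde\Delta(\mathbf z)=-\mathbf z+\rho(\mathbf z),\qquad\|\rho(\mathbf z)\|\le\eta(1+\|\mathbf z\|)\quad\text{for }\|\mathbf z\|\le m\sqrt{\mathcal I}.\tag{13}$$
Here $\eta=e^{-cm}$, with $c$ depending only on $\lambda$. As $\lambda>2$, Lemma 5.1(b) shows that Lemma 5.4 applies with $q=0$. Hence the starting point $\mathbf z_0$, divided by $\sqrt{\mathcal I}$, has a nondegenerate normal limit.

Consider a step from $\mathbf z$ to $\mathbf z^+$, with $\|\mathbf z\|\le m\sqrt{\mathcal I}/4$. For $0\le l\le2(1+\|\mathbf z\|)$, (13) gives
$$\big|\mathbf p'\tilde\Delta(\mathbf z+l\mathbf p)-\|\tilde\Delta(\mathbf z)\|+l\big|\le4\eta(1+\|\mathbf z\|).$$
The step length is therefore within $4\eta(1+\|\mathbf z\|)$ of $\|\tilde\Delta(\mathbf z)\|$, and
$$\|\mathbf z^+\|\le5\eta(1+\|\mathbf z\|).$$
This also holds when $\tilde\Delta(\mathbf z)=0$. Choose $k$ with $\eta^k\sqrt{\mathcal I}\ll1$. The $k$-th iterate is then $o_P(1)$, and by (13) so is the value of $\tilde\Delta$ there.

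We now describe the first step precisely. Let $\Pi_{\mathbf x}$ be the projection orthogonal to $\mathbf x$. Every neighbourhood of $\mathbf z_0^+$ contains points where $\mathbf p'\tilde\Delta<0$ and points where $\mathbf p'\tilde\Delta\ge0$. By (13), $|\mathbf p'\mathbf z_0^+|\le\eta(1+\|\mathbf z_0^+\|)$. For $K=1$ this gives $\mathbf z_0^+=o_P(1)$, which completes the proof. $\square$

For general $K$, the remaining component of $\mathbf z_0^+$ has norm
$$\|\Pi_{\mathbf p}\mathbf z_0^+\|=\|\Pi_{\mathbf p}\mathbf z_0\|=\frac{\|\mathbf z_0\|}{\|\tilde\Delta(\mathbf z_0)\|}\,\|\Pi_{\mathbf z_0}\rho(\mathbf z_0)\|,$$
and the ratio tends to one. With $\theta=\hat\beta_0-\beta$, we have $\|\Pi_{\mathbf z_0}-\Pi_\theta\|=O_P(1/\|\mathbf z_0\|)$. So (5), (9) and (13) yield
$$\|\mathbf z_0^+\|=(1+o_P(1))\sqrt{n/\mathcal I}\,\|D\|+o_P(1),\qquad D=\int\Pi_\theta A_\theta(y_\theta)J'.\tag{14}$$

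**Proof of Proposition 2.4.** Let $(\zeta,\theta)$ be the error of the LAD fit, and put $z_i=\zeta+\mathbf c_i'\theta$ and $\delta=n^{-1/2}$. Here $u_0=1/2$ and $f(0)=1/\pi$. The optimality condition for LAD gives
$$\sum_i\binom1{\mathbf c_i}\big(1\{\epsilon_i\le z_i\}-\tfrac12\big)=O(1).\tag{15}$$

*Case 1: $\lambda<\lambda_1$.* The estimator is equivariant, so Proposition 2.1(i) applies at every $\beta$.

*Case 2: $\lambda_1<\lambda<\lambda_2$.* By (15) and Lemma 5.2, the vector $n^{-1}\sum_i\binom1{\mathbf c_i}(F(z_i)-\frac12)$ has norm $\preceq\delta$. Take its scalar product with $(\zeta,\theta)$. The quantity $|F(z_i)-\frac12|$ increases with $|z_i|$, and $n^{-1}\sum|z_i|\ge c\|(\zeta,\theta)\|$ by (A1). Chebyshev's sum inequality therefore gives $n^{-1}\sum|F(z_i)-\frac12|\preceq\delta$. A second use of (15) and Lemma 5.2, now with $\tilde p_i=1/2$, gives
$$2\sqrt n\,A_\theta(\zeta)=W+o(1),\qquad W=n^{-1/2}\sum_i\mathbf c_i\operatorname{sgn}\epsilon_i .$$
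By the symmetry of the design,
$$2A_\theta(\zeta)=n^{-1}\sum_i\mathbf c_i\{F(\zeta+\mathbf c_i'\theta)-F(\zeta-\mathbf c_i'\theta)\}.$$
Thus $\|A_\theta(\zeta)\|\le C\|\theta\|$. Chebyshev's sum inequality also gives $\theta'A_\theta(\zeta)\ge c_0\|\theta\|\,\|A_\theta(\zeta)\|$ for some $c_0>0$.

The pair $(W,\tilde\Delta(\beta))$ is asymptotically $\mathcal N(0,\mathbf I_{2K})$, by Hoeffding's theorem as above. Indeed, $\int|J|=\int|f'|\le C$, so the scalar product of the two score vectors is $\preceq(1+4^m/n)/\sqrt{\mathcal I}\ll1$. The event
$$\{1\le\|W\|\le2,\ \ \|\tilde\Delta(\beta)-W\|\le c_0/2\}$$
therefore has probability bounded away from zero. On it, $\|\theta\|\ge c\delta$ and $\theta'\tilde\Delta(\beta)\ge c_0\|\theta\|/3$.

Suppose that, on this event, the step ends within $d/2$ of $\beta$, where $d\ll\delta$ is the radius in Proposition 2.2(ii). Then $\mathbf p=-\theta/\|\theta\|+o(1)$, and $\mathbf p'\tilde\Delta$ takes both negative and nonnegative values within $d$ of $\beta$. Outside an event of vanishing probability, Proposition 2.2(ii) forces $\mathbf p'\tilde\Delta(\beta)=o(1)$. This is a contradiction.

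*Case 3: $\lambda>\lambda_2$.* We evaluate $D$ in (14). Write $\lambda=2+2\log s_0$, so that $s_0>3/2$ and $\delta\doteq d_{s_0}$. By Lemma 5.4, $(\zeta,\theta)/\delta$ has a nondegenerate normal limit, and we may assume $|\zeta|+\|\theta\|\le m\delta$.

Put $B=\Pi_\theta A_\theta$. By (A1) and (A2), $\sum_i\Pi_\theta\mathbf c_i(\mathbf c_i'\theta)^j=0$ for $j=0,1,2$. Taylor's formula applied to $G$ in (2) gives, for $j=0,1$ and $1\le s\le3$,
$$\sup\|B^{(j)}\|\le C\,\mathrm E[V^j\min(1,V^3\|\theta\|^3)]\preceq M_s\delta^{s-j}.\tag{16}$$
Applied to $F$, it gives $\|B(x)\|\preceq\delta^3r^{-2}$ for $|x|\ge r/2$.

*Step 1: replacing the sample quantiles.* We show that, for $1\le s\le3$,
$$\|D-D_0\|\preceq\mathcal IM_s\delta^s+27^m\delta^3,\qquad D_0=-\pi\int B(x+\zeta)f''(x)\,dx.\tag{17}$$
Recall that $J'(u)du=\varphi'(x)dx$. For $|x|>r$, both $|y_\theta(u)|$ and $|x+\zeta|$ exceed $r/2$, by (9). Since $\int_{|x|>r}(|\varphi'|+|f''|)\le C/r$, this region contributes $\preceq27^m\delta^3$ to $D$ and to $D_0$.

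Let $|x|\le r$, and put $\bar F=n^{-1}\sum_iF(\cdot+\mathbf c_i'\theta)$. By (15), the signed number of residuals $\epsilon_i-\mathbf c_i'\theta$ between $\zeta$ and $y_\theta(u)$ is $nv+O(1)$. Lemma 5.2 gives
$$|\bar F(y_\theta(u))-\bar F(\zeta)-v|\preceq\delta|v|^{1/2}+\delta^2 .$$
By Lemma 5.1(b) with exponent $3/2$,
$$|\bar F(x+\zeta)-\bar F(\zeta)-v|=\Big|\frac1n\sum_i\int_0^{z_i}\{f(x+t)-f(t)\}dt\Big|\preceq\delta\sqrt{\mathcal I|v|}.$$
Both $y_\theta(u)$ and $x+\zeta$ lie in $[-2r,2r]$, where $\bar F'\ge c$. Hence
$$|y_\theta(u)-x-\zeta|\preceq\delta\sqrt{\mathcal I|v|}+\delta^2.$$
By (16) and Lemma 5.1(d), replacing $y_\theta(u)$ with $x+\zeta$ in $D$ costs $\preceq M_s\delta^{s-1}(\delta\mathcal I+\delta^24^m)\preceq\mathcal IM_s\delta^s$.

Finally, for $|x|\le r$ and $3/2<t<2$,
$$|\varphi'+\pi f''|\le C\big(|f''|\,|f-f(0)|+f'^2\big)\preceq M_t^2|x|^{2t-4}.$$
Letting $t\downarrow3/2$ shows that the left side has integral $\preceq\mathcal I$ over $|x|\le r$. With (16), this proves (17).

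*Step 2: the size of $D_0$.* Parseval's identity gives $\pi\int f(x+z)f(x)dx=\int_0^\infty\cos(z\xi)w(\xi)d\xi$. Differentiating in $z$ and integrating by parts,
$$-\pi\int F(x+z)f''(x)\,dx=\int_0^\infty\xi\sin(z\xi)w(\xi)\,d\xi.$$
By the symmetry of the design,
$$D_0=\int_0^\infty\xi\cos(\xi\zeta)\chi_n(\xi\theta)w(\xi)\,d\xi,\qquad\chi_n(\theta)=\frac1n\sum_i\Pi_\theta\mathbf c_i\sin(\mathbf c_i'\theta).$$
Since $\|\chi_n(\theta)\|\le C\min(1,\|\theta\|^3)$, we have $D_0=O_P(L_n)$, where
$$L_n=\int_0^\infty\xi\min(1,\delta^3\xi^3)w(\xi)\,d\xi\doteq M_p^2\delta^{2p-2},\qquad p=\min(s_0,\tfrac52).$$
The upper estimate of $L_n$ follows from $\min(1,y^3)\le y^{2p-2}$ and (3). The lower one follows by integrating over $[1/(2d_p),1/d_p]$.

Both error terms in (17) are $\ll L_n$:

- We have $L_n/\delta^3\doteq(p^5e^{5-2p})^m$, and $p^5e^{5-2p}>56>27$ on $[3/2,5/2]$.
- If $s_0\le5/2$, take $s=s_0$. Then $L_n/(M_s\delta^s)\doteq(s^2e^{2-s})^m$, and $s^2e^{2-s}>3.7>27/8$.
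- If $s_0>5/2$, take $s=3$. Then $\mathcal IM_3\doteq(729/8)^m$, and $729/8<3125/32=(5/2)^5$.

Moreover,
$$\frac1m\log\big(\sqrt{n/\mathcal I}\,L_n\big)\to\begin{cases}3\log s_0+3-2s_0-\frac32\log\frac32,&s_0\le5/2,\\ \lambda_3-\lambda,&s_0\ge5/2.\end{cases}\tag{18}$$
This limit is continuous and strictly decreasing in $\lambda$. It vanishes at $\lambda_3$, because $\lambda_3>2+2\log\frac52$. With (14), this proves (i).

*Step 3: $D_0$ does not cancel.* Let $\nu_n$ be the law of $\delta\xi$ when $\xi$ has density $\xi\min(1,\delta^3\xi^3)w(\xi)/L_n$. For $y\ge1$, the inequality $y^\alpha-1\ge\alpha\log y$ gives $w(y/\delta)\le y^{-3}w(1/\delta)$, because $2\alpha\kappa\delta^{-\alpha}\to2s_0>3$. Also $L_n\ge\delta^{-2}w(1/\delta)/5$. So $\nu_n$ has density at most $5y^{-2}$ on $[1,\infty)$, and the sequence is tight on $[0,\infty)$.

Take a subsequence along which $\nu_n$ converges to some $\nu$, and put $\chi(\theta)=\mathrm E[\Pi_\theta\mathbf c\sin(\mathbf c'\theta)]$. Along it, $D_0/L_n$ converges in law to
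$$\Lambda(\bar\zeta,\bar\theta)=\int\cos(y\bar\zeta)\,\frac{\chi(y\bar\theta)}{\min(1,y^3)}\,\nu(dy),$$
where $(\bar\zeta,\bar\theta)$ is nondegenerate normal. The ratio is extended continuously to $y=0$ by the value $-\frac16\mathrm E[\Pi_{\bar\theta}\mathbf c\,(\mathbf c'\bar\theta)^3]$.

That value is proportional to the tangential gradient of $\mathrm E(\mathbf c'\theta)^4$, so by (A2) it is nonzero in some direction. Choose $y_1$ with $\nu[0,y_1]>0$. For a sufficiently short $\bar\theta$ in that direction, the ratio has no zero on $[0,y_1]$. Then $\Lambda(\cdot,\bar\theta)$ is the cosine transform of a nonzero finite vector measure on $[0,\infty)$, and so does not vanish identically. By continuity, $\Lambda\ne0$ on an open set, hence with positive probability.

Every subsequence has a further subsequence of this kind, so $\liminf P(\|D\|\ge L_n/m)>0$. Together with (14) and (18), this proves (ii) for $\lambda_2<\lambda<\lambda_3$. $\square$

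**Proof of Proposition 2.5.** By reflection, assume $b>0$. For $x>0$ and $t=\kappa x^{-\alpha}$, the convergent series for the stable density (Zolotarev 1986, Section 2.4) reads
$$xf(x)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(1+j\alpha)}{j!}\sin\{\pi j\alpha(1-u_0)\}\,t^j .$$
By termwise integration and dominated convergence, locally uniformly in $t$,
$$mxf(x)\to\tfrac{1+b}2\,te^{-t},\qquad1-F(x)\to\tfrac{1+b}2(1-e^{-t}).$$
The median $\mu$ thus corresponds to $t\to\log(1+1/b)$. Hence $\mu=m^me^{O(m)}$, which exceeds every power of $n$. Moreover $f(\mu)\asymp1/(m\mu)$, and $f(x)/f(\mu)\to1$ whenever $x/\mu\to1$. So Lemma 5.4 applies with $q=\mu$. With probability tending to one, the LAD error $(\zeta,\theta)$ therefore satisfies $\zeta+\mathbf c_i'\theta\ge\mu/2$ for all $i$.

The LAD fit interpolates a set $\mathcal E$ of $K+1$ observations with affinely independent regressors. Fix one of the at most $n^{K+1}$ candidates for $\mathcal E$, and condition on the errors outside it. Define $(\zeta,\theta)$ by $\epsilon_i=\zeta+\mathbf c_i'\theta$ for $i\in\mathcal E$.

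The residual ranks are determined by the signs of at most $n^2$ affine functions of $(\zeta,\theta)$. So $\mathbf w$ takes $O(n^{2K+2})$ values. Since $K\ge2$, each value admits an orthogonal unit vector $\mathbf p$. When that value occurs, $\|\hat\beta-\beta\|\ge|\mathbf p'\theta|$, whatever $\hat l$ is.

Write $\mathbf p'\theta=\sum_{i\in\mathcal E}k_i\epsilon_i$. The coefficients satisfy $\sum k_i\mathbf c_i=\mathbf p$, so $\max|k_i|\ge c$. By Lemma 5.1(a), $f\le C/\mu$ on $[\mu/2,\infty)$. Integrating first over the error with the largest coefficient gives
$$P\big(|\mathbf p'\theta|\le d,\ \ \epsilon_i\ge\mu/2\text{ for all }i\in\mathcal E\big)\le Cd/\mu .$$
Summing over the values of $\mathbf w$ and over $\mathcal E$,
$$P(\|\hat\beta-\beta\|\le d)\le Cn^{3K+3}d/\mu+o(1).$$
Take $d=\mu n^{-3K-4}$, which still exceeds every power of $n$. Since $n\mathcal I\ge1$, the result follows. $\square$
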